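# Heterogeneous Survival Treatment Effects When Dropouts Lose Their Last Visits

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous survival treatment effects (HSTEs) compare treatment sequences that are prescribed for $L$ steps and followed by natural care until a horizon $\tau$. Garriga et al. (2026) identify them under history-dependent censoring, provided that each dropout's record is complete up to the moment of leaving. We ask what can be learned when the last $w$ visits of every dropout are lost. Suppose the lost visits change each probability of remaining in follow-up by a factor of at most $e^\varepsilon$, and prescribed treatments have propensity at least $p$. We show that the worst-case identification error is governed by

$$\mu=\frac{\varepsilon}{2}\sqrt{w(\tau-1)+\frac{1-p}{1+p}\,w(w-1)(L-1)}.$$

A natural-course step thus costs $w$, whereas a prescribed step costs order $w^2$. We prove a finite-horizon bound and show that, as $w\varepsilon\to0$, survival is identified to within $\mu$ on the probit scale. The constant is sharp as $w\to\infty$, and sharp within a factor $\sqrt{1-p^2}$ for every $w$. Knowing the propensities removes the $w^2$ term. No smoothness, Markov or mixing assumption is needed.

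## 1 Introduction

In medicine, patients who leave a study often take their most recent data with them. They skip the exit assessment, do not return a diary, or never synchronize a device. The missing measurements may be the ones that explain why they left. In this paper, ***we aim to determine how well HSTEs can be identified when every dropout loses their last visits***.

Our starting point is the framework of Garriga et al. (2026), which has two distinctive features. Treatment is prescribed over a finite window and then follows its natural course. In addition, censoring may depend on the current covariates, which a censored patient is assumed to leave behind. We show that these features interact: the value of the final records depends on how much of follow-up is prescribed.

The problem has two difficulties. First, each censoring decision depends on several lost visits, and each visit affects several censoring decisions. Adding up stepwise worst cases therefore gives the wrong order. Second, censoring also distorts the propensities. Dropout among patients who have abandoned a treatment sequence can then obscure survival under that sequence.

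We make three **contributions**. **(1)** We give an explicit bound, valid for every covariate process, on the error of an observable weighting functional. **(2)** We derive a limiting probit interval and construct observationally equivalent models that fill it, with the exact constant $(1-p)/(1+p)$ as $w\to\infty$. **(3)** We show that known propensities reduce the worst-case error to order $\varepsilon\sqrt{w\tau}$, whatever the intervention length.

## 2 Related Work

**HSTEs under time-varying treatments.** Garriga et al. (2026) establish identification and a doubly robust learner when no visits are lost. Censoring weights go back to Robins and Rotnitzky (1992), and van der Laan and Hubbard (1998) handle delayed reporting of vital status. In these works, recorded information explains censoring.

**Nonignorable dropout.** Dropout that depends on the first missing measurement, our case $w=1$, is studied by Diggle and Kenward (1994), Kenward et al. (2003) and Scharfstein et al. (2018). Lok et al. (2026) restore identification with outreach data. Our sensitivity parameter is the response-probability ratio of Aronow and Lee (2013), for which Bücker (2026) gives sharp bounds at a single time point. Bonvini et al. (2022) and Tan (2023) give longitudinal bounds under unmeasured confounding of treatment.

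**Composition of bounded likelihood ratios.** The closest quantitative results come from differential privacy. Dong et al. (2020) compose steps whose log-likelihood ratios have bounded range. Chen et al. (2026) sharply convert one such step to the Gaussian scale of Dong et al. (2022). Our case $w=1$ is a composition problem of this kind, and we claim no novelty for its constant. For larger $w$, composition can lose a factor of order $\sqrt w$ (Sec. 4). Our Gaussian comparison step follows ideas of Mertens and Zamir (1977) and De Meyer (1998).

**Research gap.** We know of no earlier result that determines the identification error caused by several lost visits, or its dependence on intervention length and overlap.

## 3 Problem Setting

**Notation.** We condition throughout on being at risk with a fixed landmark history $H_0$, and count time from the landmark. Let $Y_k$ indicate survival through time $k$. Covariates $X_k$ lie in a standard Borel space, and treatments $A_k$ in a finite set with at least two elements. Histories are defined by

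$$Z_k=(H_k,A_k),\qquad H_{k+1}=(Z_k,Y_{k+1},X_{k+1}).$$

Fix $1\le L\le\tau$. Set $Z_k=Z_0$ for $k<0$ and $Z_k=H_\tau$ for $k\ge\tau$. After death, covariates and treatments take a dummy value that counts as agreeing with every prescription. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

**Setup.** A *model* is a pair $(P,G)$. Here $P$ is the uncensored law of $Z_\tau$, with propensities $\pi_k(a\mid H_k)$. The censoring time $C$ satisfies

$$\mathbb P(C>j\mid C\ge j,Z_\tau)=G_j(H_j),\qquad 1\le j<\tau,$$

with $G_j=1$ on $\{Y_j=0\}$. Thus $C\ge\tau$ means that the patient is followed to death or to the horizon.

**Heterogeneous survival target.** For $\bar a=(a_0,\dots,a_{L-1})$, let $P^{\bar a}$ set $A_k=a_k$ for $k<L$ and keep every other one-step conditional law of $P$. The targets are

$$S^{\bar a}=P^{\bar a}(Y_\tau=1),\qquad \theta=S^{\bar a}-S^{\bar b}.$$

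Under consistency, sequential exchangeability, sequential independent censoring and positivity, $S^{\bar a}$ is the counterfactual survival probability (Garriga et al., 2026, Proposition 1). We keep these assumptions. The models constructed below satisfy them when each variable is drawn with its own independent noise.

**Lost visits.** Fix $w\ge1$. We observe $Z_\tau$ if $C\ge\tau$, and only $(C,Z_{C-w})$ otherwise. For $w=1$, only the exit covariates $X_C$ are lost.

**Identification.** We assume the following, for some $\varepsilon>0$ and $p\in[0,1)$.

*(B1) Bounded influence of lost visits.* On $\{Y_j=1\}$,
$$\log G_j=g_j(Z_{j-w})+\tfrac\varepsilon2 v_j(H_j)$$
for some real function $g_j$ and some $|v_j|\le1$.

*(B2) Overlap.* For each sequence compared, on histories that agree with it, $\pi_k(a_k\mid H_k)>0$ for $0\le k<L$ and $\pi_k(a_k\mid H_k)\ge p$ for $1\le k<L$.

Assumption (B1) allows arbitrary dependence on the retained record. It holds automatically if $G_j\ge e^{-\varepsilon}$. Throughout,

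$$\Gamma=e^{(w-1)\varepsilon},\qquad \kappa(q)=\frac{1-q}{1+q},\qquad\kappa=\kappa(p).$$

**The challenges of our setting.** One might expect little harm if censoring is rare, and none if patients who follow $\bar a$ are never censored. Both expectations fail.

**Proposition 1.** *Let $w\ge2$ and $m=\min(L-1,\tau-w)\ge1$. There are two models with the same observed law that satisfy (B1), and (B2) for $\bar a$ with $p=1/(1+\Gamma)$. In both, patients who follow $\bar a$ are never censored, and $\mathbb P(C<\tau)\le(w-1)\varepsilon$. Yet $S^{\bar a}\le\eta$ in one model and $S^{\bar a}\ge1-\eta$ in the other, where*
$$\eta=\exp\Big\{-\frac m2\Big(\frac{\Gamma-1}{\Gamma+3}\Big)^2\Big\}.$$
*This remains true if all treatments of dropouts are retained.*

*Proof in App. A.*

For a long enough intervention, survival is therefore almost entirely unidentified, however small the fraction censored.

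## 4 Identification strategies

### 4.1 Lagged weighting

On $\{Y_j=1\}$, define

$$\widetilde G_j=\mathbb P(C>j\mid C\ge j,\ Y_j=1,\ Z_{j-w}),$$

and set $\widetilde G_j=1$ otherwise. This is observable, because every patient in the conditioning set retains $Z_{j-w}$. Weighting the complete records gives

$$\widetilde P(F)=\mathbb E\Big[\mathbb 1\{C\ge\tau,\ Z_\tau\in F\}\prod_{j<\tau}\widetilde G_j^{-1}\Big],$$

which is a probability law equivalent to $P$ (Lemma 1). Put

$$\widetilde S^{\bar a}=\widetilde P^{\bar a}(Y_\tau=1),\qquad\widetilde\theta=\widetilde S^{\bar a}-\widetilde S^{\bar b}.$$

These are the targets of the inverse-probability-weighted learner that uses $\widetilde G$ and the propensities of $\widetilde P$.

### 4.2 Blockwise weighting

Suppose the true propensities are known, as in a sequentially randomized trial. Cut time at $k_i=\min(iw,\tau)$ and start from $Z_0=(H_0,a_0)$. Draw each block from the probability law proportional to

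$$\widetilde P(dZ_{k_i}\mid Z_{k_{i-1}})\prod_{k_{i-1}<k\le\min(k_i,L-1)}\frac{\mathbb 1\{A_k=a_k\}}{\pi_k(a_k\mid H_k)}.$$

Let $\check S^{\bar a}$ be the resulting survival probability.

**Limitations of a stepwise analysis.** The log-likelihood ratio between corresponding one-step laws of $P$ and $\widetilde P$ has range at most $w\varepsilon$ (Lemma 1). A step of range $r$ shifts the probit of any event by at most $\sqrt{\pi/8}\,r$ (Chen et al., 2026, Theorems 13 and 15). Such shifts add in squares (Dong et al., 2022). This gives

$$|\theta-\widetilde\theta|\le\tfrac12w\varepsilon\sqrt{\tau-1}.\tag{1}$$

The bound charges $w^2$ to every step and ignores both $L$ and $p$.

## 5 Sharp Worst-Case Bounds for HSTEs

Define the cost $c$ of a prescribed step and the radius $\mu$ by

$$c=w+\kappa w(w-1),\qquad \mu^2=\frac{\varepsilon^2}4\{c(L-1)+w(\tau-L)\}.$$

Let $\underline\mu$ be the same radius with $c$ replaced by $\underline c=\max\{w,\kappa(w+p)^2\}$.

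### 5.1 Theoretical properties

**Theorem 1 (Finite-horizon bound).** *Under (B1) and (B2),*
$$\Big|\arcsin\sqrt{S^{\bar a}}-\arcsin\sqrt{\widetilde S^{\bar a}}\Big|\le\tfrac12\sqrt\Gamma\,\mu,\qquad |\theta-\widetilde\theta|\le\sqrt\Gamma\,\mu.$$

*Proof in App. C.*

We next consider many visits, each with a small influence on dropout.

**Theorem 2 (Probit limit and sharpness).** *Fix $p$. Let $(\varepsilon,w,L,\tau)$ vary along a sequence with $w\varepsilon\to0$, $w/\tau\to0$, $\mu\to\mu_*\in(0,\infty)$ and $\underline\mu\to\underline\mu_*$. All models below satisfy (B1) and (B2).*

*(i) For any models with $\widetilde S^{\bar a}\to\Phi(z)$, $z\in\mathbb R$, every limit point of $S^{\bar a}$ lies in*
$$[\Phi(z-\mu_*),\ \Phi(z+\mu_*)].$$

*(ii) Let $a_0\ne b_0$ and $z_a,z_b\in\mathbb R$. There is a sequence of observed laws with $\widetilde S^{\bar a}\to\Phi(z_a)$ and $\widetilde S^{\bar b}\to\Phi(z_b)$ that has the following property. For every $r_a,r_b\in[-\underline\mu_*,\underline\mu_*]$, these same laws are generated by models in which*
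$$S^{\bar a}\to\Phi(z_a+r_a),\qquad S^{\bar b}\to\Phi(z_b+r_b).$$

*Proof in App. D.*

*Remark 1.* Direct calculation gives
$$c=\frac{w\{(1-p)w+2p\}}{1+p},\qquad c-\kappa(w+p)^2=\frac{2p^2w}{1+p}-\kappa p^2.$$
Consequently,
$$0\le 1-\frac{\underline\mu^2}{\mu^2}\le\min\Big\{\frac{2p^2}{(1-p)w+2p},\ \frac{L-1}{\tau-1}\Big\}.$$
The two parts of Theorem 2 therefore match exactly if $w\to\infty$, if $L/\tau\to0$, or if $p=0$. They also match for $w=1$, where $c=\underline c=1$. In every case, $\underline\mu\ge\sqrt{1-p^2}\,\mu$. Under positivity alone, the sharp radius is
$$\tfrac\varepsilon2\sqrt{w^2(L-1)+w(\tau-L)}.$$
The models in (ii) have identical observed laws, so no learner can distinguish them at any sample size.

**Theorem 3 (Known propensities).** *Under (B1) and (B2), with any $p\ge 0$,*
$$|S^{\bar a}-\check S^{\bar a}|\le\tfrac34\,\varepsilon\sqrt{w(\tau+w)}.$$
*Conversely, suppose $w\varepsilon\to0$ and $\frac\varepsilon2\sqrt{w\tau}\to\nu\in(0,\infty)$. Then the conclusion of Theorem 2(ii) holds with $\nu$ in place of $\underline\mu_*$, using models that all have the same propensities.*

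*Proof in App. E.*

*Remark 2.* Suppose $wL/\tau\to\infty$ in Theorem 2. Then $\varepsilon^2w\tau\to0$, so known propensities shrink an identified set of positive limiting width to a point. By contrast, with complete data and a single treatment, knowing the propensity does not even change the efficiency bound for the average effect (Hahn, 1998).

## 6 Evaluation

We evaluate the bounds at two designs of Garriga et al. (2026) and at one sustained intervention. We use their simulation floor $p=0.08$ and the illustrative value $\varepsilon=0.01$.

**Table 1.** Bound on $|\theta-\widetilde\theta|$ from Theorem 1, with the stepwise bound (1) in parentheses. Values are computed from the formulas and rounded up.

| $(L,\tau)$ | $w=1$ | $w=2$ | $w=4$ |
|---|---|---|---|
| $(3,8)$ | 0.014 (0.014) | 0.021 (0.027) | 0.036 (0.053) |
| $(2,16)$ | 0.020 (0.020) | 0.029 (0.039) | 0.043 (0.078) |
| $(16,16)$ | 0.020 (0.020) | 0.038 (0.039) | 0.075 (0.078) |

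*Results.* Quadrupling the loss roughly doubles the bound at $(2,16)$ and nearly quadruples it at $(16,16)$. At this overlap, $\underline\mu\ge0.996\,\mu$ for every $w$, $L$ and $\tau$.

**Conclusion.** Lost visits cost more during a prescribed sequence than during natural care, and known propensities remove the difference in order. Our bounds are sharp for least favorable observed laws, and a particular law may allow a narrower interval. We leave open the exact constant with known propensities, and the factor $\sqrt{1-p^2}$ for fixed $w\ge2$. Sampling error must be added to the identification error studied here.

# Supplementary Materials

## A Proof of Proposition 1

Index the models by $\zeta\in\{-1,1\}$. Let $A_0=a_0$, and let nobody die before time $\tau$.

At each $k\le m$, a patient who has followed $\bar a$ so far draws a sign $X_k$. The patient then either follows $\bar a$ again or deviates to a fixed other action. The cell $(X_k=\zeta,\text{deviate})$ has probability $\Gamma/(3+\Gamma)$. Each of the other three cells has probability $1/(3+\Gamma)$. All remaining covariates are zero. All remaining treatments are fixed, and agree with $\bar a$ within the window. Set $Y_\tau=\mathbb 1\{\sum_{k\le m}X_k>0\}$.

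A patient who falls in the cell $(\zeta,\text{deviate})$ at time $k$ has $G_j=e^{-\varepsilon}$ for $k<j<k+w$. In all other cases $G_j=1$. Assumptions (B1) and (B2) follow. Adherent patients are never censored, and every patient is censored with probability at most $1-\Gamma^{-1}\le(w-1)\varepsilon$.

Condition on an adherent history $Z_{k-1}$. The uncensored part of the exceptional cell has mass $1/(3+\Gamma)$, equal to that of each other cell. Its censored part has $C\le k+w-1$, so $X_k$ is lost. The censoring times and treatments in that part have a law free of $\zeta$. Hence the observed law is free of $\zeta$, even if treatments are retained.

Under $P^{\bar a}$, the signs $X_1,\dots,X_m$ are independent with mean $\zeta(\Gamma-1)/(\Gamma+3)$. Hoeffding's inequality completes the proof. ∎

## B The lagged weighted law

Let $\ell_j=\log(G_j/\widetilde G_j)$ for $1\le j<\tau$, and $\ell_j=0$ for $j\ge\tau$.

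**Lemma 1.** *Assume (B1).*

*(a) We can write $\ell_j=\frac\varepsilon2(u_j-\bar u_j)$, where $u_j$ is a function of $H_j$, $\bar u_j$ is a function of $Z_{j-w}$, and both lie in $[-1,1]$. For $j<\tau$ we have $u_j=v_j$ on $\{Y_j=1\}$. For $j\ge\tau$ both vanish.*

*(b) $\widetilde P$ is a probability law. On $\sigma(Z_k)$, its density with respect to $P$ is*
$$\mathbb E_P\Big[\exp\sum_{j\le k+w-1}\ell_j\ \Big|\ Z_k\Big].$$

*(c) Put $U_k=\sum_{j=k}^{k+w-1}u_j$ for $k\ge1$. The conditional law of $Z_k$ given $Z_{k-1}$ is the same under $\widetilde P$ as under the law proportional to $e^{\varepsilon U_k/2}P$.*

*Proof.* On $\{Y_j=1\}$,
$$\widetilde G_j=\frac{\mathbb E_P[Y_j\prod_{i\le j}G_i\mid Z_{j-w}]}{\mathbb E_P[Y_j\prod_{i<j}G_i\mid Z_{j-w}]}.\tag{2}$$
This is a weighted average of $G_j$, so $\log\widetilde G_j=g_j+\frac\varepsilon2\bar u_j$ with $|\bar u_j|\le1$. Set $\bar u_j=0$ where the denominator vanishes. Taking $u_j=Y_jv_j+(1-Y_j)\bar u_j$ proves (a).

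Let $\Lambda_j=\exp\sum_{i\le j}\ell_i$, so that $d\widetilde P/dP=\Lambda_{\tau-1}$. On $\{Y_j=0\}$ we have $\Lambda_j=\Lambda_{j-1}$. On $\{Y_j=1\}$, all of $\widetilde G_1,\dots,\widetilde G_j$ coincide with functions of $Z_{j-w}$. Therefore (2) gives
$$\mathbb E_P[\Lambda_j\mid Z_{j-w}]=\mathbb E_P[\Lambda_{j-1}\mid Z_{j-w}].$$
Taking expectations shows that $\widetilde P$ has mass one. Conditioning on $Z_k$ for each $j\ge k+w$ proves (b).

Finally, $\ell_j$ for $j<k$ and $\bar u_j$ for $j\le k+w-1$ are functions of $Z_{k-1}$. They cancel on conditioning, which proves (c). ∎

## C Proof of Theorem 1

We join $P^{\bar a}$ to $\widetilde P^{\bar a}$ by a path and bound its Fisher information. The score is a sum of revisions to forecasts of the $u_j$. For each $j$, the variances of these revisions would sum to at most one if the forecasts formed a martingale. Prescribing a treatment can move a forecast back toward zero and so make room for further revisions. The next lemma bounds this effect.

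**Lemma 2.** *Let $Q,Q'$ be probability laws with $Q'\le Q/q$, where $0<q\le1$. If $|u|\le1$, then*
$$(\mathbb E_Qu)^2-(\mathbb E_{Q'}u)^2\le\kappa(q).$$

*Proof.* The case $q=1$ is trivial. Otherwise, write $Q=qQ'+(1-q)Q''$ with $Q''$ a probability law, and let $y=|\mathbb E_{Q'}u|$. The left side is at most
$$(qy+1-q)^2-y^2=\kappa(q)-(1-q^2)\Big(y-\frac q{1+q}\Big)^2.\qquad∎$$

**The path.** Let $R_k=H_k$ for $k<L$ and $R_k=Z_k$ for $k\ge L$. For $s\in[0,1]$, let $Q_k$ be the law proportional to $e^{s\varepsilon U_k/2}P$.

Define $P_s$ by starting from $(H_0,a_0)$, drawing $R_k$ given $Z_{k-1}$ as under $Q_k$, and setting $A_k=a_k$ when $k<L$. Then $P_0=P^{\bar a}$, and $P_1=\widetilde P^{\bar a}$ by Lemma 1(c). The density
$$\frac{dP_s}{dP_0}=\prod_{k=1}^{\tau-1}\frac{\mathbb E_P[e^{s\varepsilon U_k/2}\mid R_k]}{\mathbb E_P[e^{s\varepsilon U_k/2}\mid Z_{k-1}]}$$
is positive, bounded and smooth in $s$.

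For pairs $(k,j)$ with $1\le k\le j\le\min(k+w-1,\tau-1)$, put
$$x_{kj}=\mathbb E_{Q_k}[u_j\mid R_k],\qquad y_{kj}=\mathbb E_{Q_k}[u_j\mid Z_{k-1}].$$
The score of the path is
$$N=\sum_kD_k,\qquad D_k=\frac\varepsilon2\sum_j(x_{kj}-y_{kj}).$$
Writing $\mathbb E_s$ for expectation under $P_s$, we have $\mathbb E_s[x_{kj}\mid Z_{k-1}]=y_{kj}$. The $D_k$ are therefore martingale differences, and $|D_k|\le w\varepsilon$.

**One step.** We claim that, $P_s$-almost surely, every pair with $k<j$ satisfies
$$x_{kj}^2-y_{k+1,j}^2\le\frac\varepsilon2+\Gamma\kappa\,\mathbb 1\{k<L\}.\tag{3}$$
We have $U_{k+1}-U_k=u_{k+w}-u_k$, and $u_k$ is a function of $Z_k$. Hence
$$Q_{k+1}(\cdot\mid Z_k)\le e^\varepsilon Q_k(\cdot\mid Z_k).$$
Also $Q_k(\cdot\mid Z_k)\le Q_k(\cdot\mid R_k)/q$, where $q=1$ for $k\ge L$ and $q=Q_k(A_k=a_k\mid H_k)$ for $k<L$. Lemma 2 bounds the left side of (3) by $\kappa(qe^{-\varepsilon})$. Since $\kappa(e^{-x})=\tanh(x/2)$ is subadditive on $x\ge0$, this is at most $\kappa(q)+\varepsilon/2$.

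For $k\ge L$, we have $\kappa(q)=0$. For $k<L$, the tilt defining $Q_k$ varies by a factor of at most $\Gamma$ given $H_k$. The odds $o=(1-q)/q$ are thus at most $\Gamma$ times their value under $P$. Since $\kappa(q)=o/(2+o)$, assumption (B2) gives $\kappa(q)\le\Gamma\kappa$. This proves (3).

**Summation.** For fixed $j$, let $k_0=\max(1,j-w+1)$. Then
$$\sum_{k=k_0}^j(x_{kj}^2-y_{kj}^2)=x_{jj}^2-y_{k_0j}^2+\sum_{k=k_0}^{j-1}(x_{kj}^2-y_{k+1,j}^2).$$
The first difference on the right is at most one. Each $k$ occurs in the last sum for at most $w-1$ values of $j$. Summing over $j$, and using (3) and $1+(w-1)\varepsilon/2\le\Gamma$, gives the pathwise bound
$$\sum_{k,j}(x_{kj}^2-y_{kj}^2)\le\Gamma\{\tau-1+\kappa(w-1)(L-1)\}=\frac{4\Gamma\mu^2}{w\varepsilon^2}.\tag{4}$$
Now $\mathbb E_s(x_{kj}-y_{kj})^2=\mathbb E_s(x_{kj}^2-y_{kj}^2)$. Orthogonality and Cauchy–Schwarz therefore yield
$$\mathbb E_sN^2\le\frac{w\varepsilon^2}4\sum_{k,j}\mathbb E_s(x_{kj}-y_{kj})^2\le\Gamma\mu^2.\tag{5}$$

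Let $S(s)=P_s(Y_\tau=1)$. Since $\mathbb E_sN=0$,
$$|S'(s)|=|\mathbb E_s[Y_\tau N]|\le\sqrt{S(s)\{1-S(s)\}}\,\sqrt\Gamma\mu.$$
The laws $P_s$ are equivalent, so $S$ is constant if it ever equals 0 or 1. Otherwise, integrating the derivative of $\arcsin\sqrt{S(s)}$ proves the first bound. The second follows by applying it to both sequences, since $\sin^2$ is 1-Lipschitz. ∎

## D Proof of Theorem 2

Write $\delta=w\varepsilon$. We use the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2 and Corollary 3.1) in the following form. Suppose the increments of a martingale array are bounded by constants tending to zero. If their sum of squares, or their sum of conditional variances, tends in probability to a constant $\nu^2$, then their sum converges in law to $\mathcal N(0,\nu^2)$.

### D.1 The probit interval

Let $I=\phi\circ\Phi^{-1}$, with $I(0)=I(1)=0$.

**Lemma 3.** *Consider a sequence of martingale sums $N=\sum_kD_k$ with $|D_k|\le\delta\to0$ and $\mathbb E(\sum_kD_k^2-\nu^2)_+\to0$, where $\nu>0$. For any events $F$ in the terminal $\sigma$-fields,*
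$$\limsup\big\{|\mathbb E[N\mathbb 1_F]|-\nu I(\mathbb P(F))\big\}\le0.$$

*Proof.* Stop the martingale when its sum of squares first reaches $\nu^2$. The discarded increments have sum of squares at most $(\sum_kD_k^2-\nu^2)_+$, so stopping changes $N$ by $o(1)$ in $L_2$.

If the level is never reached, append independent fair steps $\pm\delta$ until it is. These steps do not change the expectation against $\mathbb 1_F$. The resulting sum $N'$ has sum of squares in $[\nu^2,\nu^2+\delta^2]$. It is therefore bounded in $L_2$ and converges in law to $\nu\xi$, with $\xi$ standard normal.

Pass to a subsequence on which $\mathbb P(F)\to\alpha$. For every real $y$, we have $N'\mathbb 1_F\le y\mathbb 1_F+(N'-y)_+$. Hence
$$\limsup\mathbb E[N'\mathbb 1_F]\le\inf_y\{y\alpha+\mathbb E(\nu\xi-y)_+\}=\nu I(\alpha).$$
The same argument applies to $-N$. ∎

We apply the lemma to the score of App. C. Put $J=\sum_{k,j}y_{kj}(x_{kj}-y_{kj})$. Cauchy–Schwarz, the identity $(x-y)^2=x^2-y^2-2y(x-y)$ and (4) give
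$$\sum_kD_k^2\le\Gamma\mu^2-\tfrac12w\varepsilon^2J.$$
The sum $J$ is a martingale in $k$, and $|y_{kj}|\le1$. By (5),
$$\mathbb E_s\big(\tfrac12w\varepsilon^2J\big)^2\le\frac{w^3\varepsilon^4}4\sum_{k,j}\mathbb E_s(x_{kj}-y_{kj})^2\le\delta^2\Gamma\mu^2\to0.$$
Since $\Gamma\to1$, Lemma 3 applies with $\nu=\mu_*$ along any sequence of values of $s$. Therefore
$$|S'(s)|\le\mu_*I(S(s))+o(1)\quad\text{uniformly in }s.$$

By Arzelà–Ascoli, every subsequence of the functions $S$ has a further subsequence converging uniformly to a Lipschitz function $S_*$. This limit satisfies $S_*(1)=\Phi(z)$ and $|S_*'|\le\mu_*I(S_*)$ almost everywhere. So $\Phi^{-1}(S_*)$ is $\mu_*$-Lipschitz on any interval where it is finite. It is finite at $s=1$, and hence on all of $[0,1]$. Evaluating at $s=0$ proves (i). ∎

### D.2 Observationally equivalent models

The next lemma shows that any choice of the functions $v_j$ is compatible with the same observed law.

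**Lemma 4.** *Let $P^\circ$ be a law with $Y_{\tau-1}=1$ almost surely. Let $|v_j(H_j)|\le1$ for $1\le j<\tau$, and suppose $\delta\le1$. There is a model $(P,G)$ satisfying (B1) with these $v_j$, with $P$ equivalent to $P^\circ$, such that:*

*(a) its observed law is that of $P^\circ$ with $G_j\equiv e^{-\varepsilon}$, so $\widetilde P=P^\circ$;*

*(b) $\pi_0=\pi_0^\circ$, and $\pi_k\ge e^{-\delta}\pi_k^\circ$ for $k\ge1$;*

*(c) the law of $H_k$ given $Z_{k-1}$ under $P$ has density*
$$1-\tfrac\varepsilon2\{\mathbb E^\circ[U_k\mid H_k]-\mathbb E^\circ[U_k\mid Z_{k-1}]\}+O(\delta^2)$$
*with respect to its law under $P^\circ$. The implied constant is universal.*

*Proof.* Set $P^{[\tau]}=P^\circ$. For $j=\tau-1,\dots,1$, define
$$f_j=\frac{e^{-\varepsilon v_j/2}}{\mathbb E_{P^{[j+1]}}[e^{-\varepsilon v_j/2}\mid Z_{j-w}]},\qquad P^{[j]}=f_jP^{[j+1]}.$$
Take $P=P^{[1]}$ and $G_j=e^{-\varepsilon}/f_j\in[e^{-2\varepsilon},1]$. Then (B1) holds with the given $v_j$.

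Multiplication by $f_i$ preserves the law of $Z_{i-w}$. Hence $P^{[j]}$, $P^{[j+1]}$ and $P^\circ$ agree on $\sigma(Z_{j-w})$. The trajectories with $C\ge j$ have measure $e^{-(j-1)\varepsilon}P^{[j]}$. Those with $C=j$ therefore have measure $e^{-(j-1)\varepsilon}(1-e^{-\varepsilon})P^\circ$ on $\sigma(Z_{j-w})$. Complete records have measure $e^{-(\tau-1)\varepsilon}P^\circ$. This proves (a), and also $\pi_0=\pi_0^\circ$.

The rest of (b) follows from Lemma 1(c), because $|\varepsilon U_k/2|\le\delta/2$. The same lemma shows that the density in (c) is proportional to
$$1/\mathbb E_P[e^{\varepsilon U_k/2}\mid H_k]=1-\tfrac\varepsilon2\mathbb E_P[U_k\mid H_k]+O(\delta^2).$$
By Lemma 1(b) and $|\ell_j|\le\varepsilon$, the density of $P^\circ$ with respect to $P$ on $\sigma(Z_{k+w-1})$ is a function of $H_k$ times a factor in $[e^{-2\delta},e^{2\delta}]$. Thus
$$\mathbb E_P[U_k\mid H_k]=\mathbb E^\circ[U_k\mid H_k]+O(w\delta).$$
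Substituting and normalizing proves (c). ∎

### D.3 Sharpness

Let $A_0$ be uniform on $\{a_0,b_0\}$. Every conditional expectation in Lemma 4 conditions on $A_0$, so the two arms can be built separately. We describe the arm $a_0$ and write $z=z_a$ and $r=r_a$.

**The observed law.** Put $m=\min(L-1,\tau-w)$ if $\kappa(w+p)^2>w$, and $m=0$ otherwise. Let $p'=(p+\delta)e^\delta$, which eventually lies in $(0,1)$.

Under $P^\circ$, nobody dies before time $\tau$. For $1\le k<L$, the treatment is $a_k$ with probability $p'$ and a fixed other action otherwise, independently of the past. Later treatments are fixed. Starting from $X_0=0$, the covariate evolves as follows.

- At $k\le m$, if all earlier treatments agree with $\bar a$, then $X_k$ is a sign with conditional mean $pX_{k-1}$.
- At $k=m+iw\le\tau-w$ with $i\ge1$, $X_k$ is a fresh fair sign.
- In every other case, $X_k=X_{k-1}$.

In particular, deviation freezes the covariate through time $m+w-1$. Let $\mathcal K$ be the set of times in the first two items. We specify $Y_\tau$ below.

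Apply Lemma 4 with $v_j=-\lambda X_j$, where $|\lambda|\le1$. The resulting models satisfy (B2) by Lemma 4(b), and their observed law does not depend on $\lambda$.

**Forecasts.** For $k\le m$ and $k\le j<k+w$, an adherent history gives $\mathbb E^\circ[X_j\mid H_k]=\beta_{kj}X_k$. Here $\beta_{kj}=1$ if $k=\min(j,m)$. For smaller $k$, conditioning on $A_k$ gives
$$\beta_{kj}=1-p'+p'p\,\beta_{k+1,j}.$$
By backward induction, $\beta_{kj}\in[\beta_*,1]$, where
$$\beta_*=\frac{1-p'}{1-p'p}\longrightarrow\frac1{1+p}.$$
Put $M_k=\sum_{j=k}^{k+w-1}\beta_{kj}$, so that $1+(w-1)\beta_*\le M_k\le w$. For $k\in\mathcal K$, define
$$\xi_k=\begin{cases}\frac\varepsilon2M_k(X_k-pX_{k-1}),&k\le m,\\[1mm] \frac\varepsilon2wX_k,&k>m.\end{cases}$$
On adherent histories, the density in Lemma 4(c) is then
$$1+\lambda\xi_k+O(\delta^2),\qquad|\xi_k|\le\delta.\tag{6}$$

**Variance.** On these histories, $\xi_k$ has conditional mean zero under $P^\circ$ and a deterministic conditional variance $\sigma_k^2$. For $k>m$, this variance is $\varepsilon^2w^2/4$. For $k\le m$, uniformly in $k$,
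$$\sigma_k^2\ge\frac{\varepsilon^2}4(1-p^2)M_k^2\ge(1-o(1))\frac{\varepsilon^2}4\kappa(w+p)^2.$$
At least $(\tau-m)/w-2$ elements of $\mathcal K$ exceed $m$. Thus $\sigma^2=\sum_{k\in\mathcal K}\sigma_k^2$ satisfies
$$\sigma^2\ge(1-o(1))\frac{\varepsilon^2}4\{m\underline c+w(\tau-m)\}-\frac{\delta^2}2.$$
This gives $\liminf\sigma\ge\underline\mu_*$. The claim is immediate if $m=L-1$ or $\underline c=w$. In the remaining case, $m=\tau-w\sim\tau$ and $\underline\mu^2\le\varepsilon^2\underline c\tau/4$. Remark 1 shows that $\underline\mu_*>0$.

Since $c\ge\kappa w^2$ and $\kappa>0$ is fixed, we also have
$$\sigma^2\le|\mathcal K|\delta^2\le\varepsilon^2\{w^2(L-1)+w\tau\}=O(1).$$

**Survival.** Put $W=\sum_{k\in\mathcal K}\xi_k$, and complete $P^\circ$ by setting
$$Y_\tau=\mathbb 1\{W+z\sigma>0\}.$$
This rule does not involve $\lambda$, and it also holds under $P$ and $P^{\bar a}$.

By (6), under $P^{\bar a}$ the variable $\xi_k$ has conditional mean $\lambda\sigma_k^2+O(\delta^3)$ and conditional variance $\sigma_k^2+O(\delta^3)$. The errors sum to $O(|\mathcal K|\delta^3)=o(1)$. By the martingale central limit theorem, $(W-\lambda\sigma^2)/\sigma$ is asymptotically standard normal for any sequence of $\lambda$ in $[-1,1]$. Therefore
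$$S^{\bar a}=\Phi(z+\lambda\sigma)+o(1).$$
Taking $\lambda=0$ gives $P=P^\circ$, so $\widetilde S^{\bar a}\to\Phi(z)$. Taking $\lambda=r/\max(\sigma,\underline\mu_*)$ gives $S^{\bar a}\to\Phi(z+r)$. Repeating the construction in the arm $b_0$ proves (ii). ∎

## E Proof of Theorem 3

Consider a block $(k,k']=(k_{i-1},k_i]$. The true treatment weights turn the conditional law of this block under $P$ into its law under $P^{\bar a}$. By Lemma 1(b), the block law of Sec. 4.2 is therefore proportional to $e^{V_i}P^{\bar a}(dZ_{k'}\mid Z_k)$, where
$$V_i=\log\mathbb E_P\Big[\exp\sum_{j=k+1}^{k'+w-1}\ell_j\ \Big|\ Z_{k'}\Big].$$
The sum has at most $2w-1$ terms. Given $Z_k$, each of the first $w$ lies in a fixed interval of length $\varepsilon$, by Lemma 1(a). Each remaining term lies in $[-\varepsilon,\varepsilon]$. Hence $V_i$ has conditional range at most $3w\varepsilon$.

Replace $V_i$ by $sV_i$ in every block and normalize. This gives a path whose survival probability $S(s)$ runs from $S^{\bar a}$ to $\check S^{\bar a}$. Its score is a sum of $\lceil\tau/w\rceil$ martingale differences, each with variance at most $(3w\varepsilon)^2/4$. As in App. C,
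$$|S'(s)|\le\frac12\cdot\frac{3w\varepsilon}2\sqrt{\lceil\tau/w\rceil}\le\frac34\varepsilon\sqrt{w(\tau+w)}.$$
Integration proves the upper bound.

For the converse, use App. D.3 with $m=0$. Then $\sigma\to\nu$ and $|\mathcal K|\delta^2\le\varepsilon^2w\tau=O(1)$, so the survival calculation holds with $\nu$ in place of $\underline\mu_*$.

It remains to check the propensities. Under $P^\circ$, the covariates are independent of $(A_1,\dots,A_{\tau-1})$ given $A_0$. By backward induction, each $f_j$ in Lemma 4 depends only on $A_0$ and the covariates. Multiplication by $f_j$ therefore preserves this independence and the law of the treatments. Hence every model has the propensities of $P^\circ$. ∎
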